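# Large logits at fixed rank: learning at rank one and a cryptographic obstruction at rank two

Claude

*Autonomous unpublished manuscript*

## Abstract

Mausberg showed that binary length-$T$ distributions of fixed cutwise logit rank are learnable in polynomial time from chosen-prefix samples, provided that their logits have magnitude at most $T$. We ask at which ranks a magnitude bound is needed. At rank one we give a polynomial-time learner that needs none. At rank two we prove that every superpolynomial bound defeats polynomial-time learning, assuming constant-locality pseudorandom generators with quadratic stretch that are secure against circuits. The hard teachers store a single real number and update it affinely. Under this assumption, fixed-rank distillation is therefore polynomial exactly when the rank is one or the logits are polynomially bounded.

We also prove, unconditionally, that a rank-two teacher with exponentially large logits can repeat a random input and then evaluate any logarithmic-depth arithmetic formula on it. Its replies at all other prefixes are almost independent of the formula. Consequently, with polynomially many copies allowed, all constant ranks from two upward approximate the same families of copy-and-label distributions.

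**Keywords:** distribution learning, distillation, logit rank, width-two branching programs, local pseudorandom generators.

## 1 Introduction

Lowering a teacher's sampling temperature multiplies all its logits by a common factor. The logit rank stays the same, while the samples reveal less about the numerical logits. A learning theorem that depends on rank alone would have to hold at every temperature.

Golowich, Liu, and Shetty (GLS) introduced logit rank and gave a learner that uses numerical logit queries (Golowich et al., 2025a,b). Mausberg (2026) studied the weaker access in which each chosen prefix returns one sampled bit. For logits bounded by the sequence length, that paper learns every fixed rank in polynomial time. It also gives a cryptographic obstruction whose teachers have rank between $n$ and $n+7$ on $n$-bit inputs. They use separate coordinates to remember the input, detect incorrect copies of it, and run a hidden program.

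We show that two coordinates can do all three jobs. An integer register generates and checks the copies. The hidden program runs in small perturbations of the same register, too small to affect any reply except the intended label. At rank one, by contrast, distillation stays easy at every temperature.

### 1.1 Results and their hypotheses

Let $\mathcal C_{T,d}(\Lambda)$ be the fully supported distributions on $\{0,1\}^T$ with cutwise logit rank at most $d$ and centered logits in $[-\Lambda,\Lambda]$. We allow $\Lambda=\infty$. A learner *learns* a class if, for each member, it returns with probability at least $3/4$ a standalone sampler within total variation (TV) $1/4$. Section 2 gives the full definitions.

**Theorem 1 (Rank one without a magnitude bound).** There is a learner which, for every $P\in\mathcal C_{T,1}(\infty)$ and $0<\varepsilon,\delta<1/2$, returns a sampler within TV $\varepsilon$ of $P$ with probability at least $1-\delta$. All its costs are polynomial in $T$, $1/\varepsilon$, and $\log(1/\delta)$.

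An arithmetic formula has binary addition and multiplication gates, with variables and real constants at its leaves. Write $x^R$ for $R$ consecutive copies of a word $x$.

**Theorem 2 (Formula evaluation at rank two).** Let $f$ be an arithmetic formula in $n$ variables, of depth at most $D$, whose constants have magnitude at most $C$, where $C\ge1$. Let $0<\eta<1$, $R=60n^420^D$, and $T=nR+1$. There is a teacher $P\in\mathcal C_{T,2}(\Lambda)$, with $\Lambda=(2^TC/\eta)^{O(T)}$, such that:

1. The first $n$ tokens are independent fair bits.
2. For every $x\in\{0,1\}^n$, the logit after $x^R$ is within $\eta$ of $f(x)$.
3. After every other prefix $h$ of length at least $n$, the next token is $\pi(h)$ with probability at least $1-\eta$.

The rule $\pi$ is computable in polynomial time and depends only on $n$ and $R$. Started from $x$, it writes $x^R$.

For a Boolean function $F$, let $\mathcal D_{F,R}$ be the law of $(X^R,F(X))$ for uniform $X$. Apart from padding, these are the distributions that Mausberg's hard teachers approximate. Define the *border logit rank* of a distribution as the least $d$ for which it is a TV limit of members of $\mathcal C_{T,d}(\infty)$.

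**Corollary 3 (Constant ranks collapse to two).** For functions $F_n:\{0,1\}^n\to\{0,1\}$, $n\ge2$, the following are equivalent.

1. For some polynomially bounded $R(n)\ge2$, the border logit ranks of $\mathcal D_{F_n,R(n)}$ are bounded by a constant.
2. For some polynomially bounded $R(n)\ge2$, they all equal two.
3. There are arithmetic formulas $f_n$ of depth $O(\log n)$ with $(2F_n(x)-1)f_n(x)>0$ for all $x$.

The remaining results are conditional. A *local generator* is a family of maps $\Psi:\{0,1\}^N\to\{0,1\}^{N^2}$, indexed by powers of two $N$, with two properties. Each output bit depends on at most a constant number $c$ of input bits. Polynomial-size circuits distinguish the output on a uniform seed from uniform with only negligible advantage.

**Theorem 4 (Conditional obstruction at rank two).**

(a) Suppose that a local generator exists. For every positive integer $a$ there is a $b$ such that every polynomial learner making at most $T^a$ queries fails to learn $\mathcal C_{T,2}(T^b)$ for all sufficiently large $T$. The hard teachers have one real register, with affine updates that depend on the position and the token.

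(b) Suppose that strong pseudorandom functions with fixed-key $\mathsf{NC}^1$ circuits exist. For every fixed $\gamma>0$, no polynomial learner learns $\mathcal C_{T,2}(2^{T^\gamma})$ for all $T$.

Part (b) uses the assumption of Mausberg's growing-rank theorem. Part (a) locates the exact boundary.

**Corollary 5 (Conditional classification at fixed rank).** Suppose that a local generator exists. Fix $d\ge1$ and any function $\Lambda:\mathbb N\to[1,\infty]$. A polynomial learner for the classes $\mathcal C_{T,d}(\Lambda(T))$ exists if and only if $d=1$ or $\Lambda$ is polynomially bounded.

### 1.2 Relation to earlier work

The closest work is Mausberg (2026). It supplies the case of polynomially bounded $\Lambda$ in Corollary 5, the input-copy-label layout, and the sampler test of Section 6.1. That test descends from Kearns et al. (1994). The need to answer inconsistent copies goes back to Angluin and Kharitonov (1991). Golowich et al. (2025a) generate a copied $n$-bit word by storing its bits in separate coordinates.

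Magen, Joshi, and Vardi (2026) show that one autoregressive threshold neuron can simulate general circuits. Doron-Arad, Mehalel, and Mossel (2026) study the logistic version with unbounded weights. Both models are efficiently learnable from complete traces, and their hardness results hide the intermediate tokens. Our learner sees every token and chooses its prefixes. The extra feature of our teachers is that a token may rescale the register.

Matrix simulation of formulas is due to Barrington (1989) and Ben-Or and Cleve (1992). Bringmann, Ikenmeyer, and Zuiddam (2018) proved that width two suffices for approximate simulation. Those programs are handed correct input values at every step. Our teacher must also generate and check those values within the same two dimensions. Lemmas 7–9 address this difficulty.

Several other tools are classical. Storing a word as digits of one number appears in Rabin (1963). Lemma 8 adapts the interpolation trick usually credited to Ben-Or. Commutators near the identity are familiar from the Solovay–Kitaev construction, and Theorem 1 uses the counting argument of Blumer et al. (1987).

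Candidate local generators come from Goldreich (2000), and polynomial-stretch versions are assumed by Ishai et al. (2008) and Jain, Lin, and Sahai (2021). Daniely and Vardi (2021) derive learning hardness from local generators, including through indicator encodings of seed positions. We combine such encodings with the tree construction of Goldreich, Goldwasser, and Micali (1986).

## 2 Model and basic facts

For a fully supported $P$ on $\{0,1\}^T$ and a prefix $h$ with $|h|<T$, put
$$\ell_P(h)=\tfrac12\log\frac{P(1\mid h)}{P(0\mid h)}.$$
The less likely next bit has probability at most $e^{-2|\ell_P(h)|}$. The matrix at cut $t$ has entries $\ell_P(hg)$, with rows $|h|=t$ and columns $|g|<T-t$. The cutwise logit rank is the largest rank of these matrices.

A query submits $h$, receives an independent bit from $P(\cdot\mid h)$, and costs $|h|+1$ tokens. The returned student uses fair random bits and has no teacher access. The *costs* are tokens, training bit operations, student length, and worst-case generation time. A *polynomial learner* is a uniform algorithm whose costs are polynomial in $T$. Accuracy parameters are rounded down to powers of two.

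We use four known facts.

**Linear realization** (Golowich et al., 2025a). The cutwise rank is at most $d$ exactly when there are states $s(h)\in\mathbb R^d$, matrices $A_{t,b}$, and vectors $w_t$ with
$$s(hb)=A_{|hb|,b}\,s(h),\qquad \ell_P(h)=w_{|h|}^\top s(h).\tag{1}$$

**Padding.** Appending fair bits adds only zero logits, so it preserves the rank and magnitude bounds.

**Hybrid bound.** If $Q$ is specified by next-bit laws at all prefixes, then replacing them one position at a time gives
$$\mathrm{TV}(P,Q)\le\sum_{t<T}\mathbb E_{h\sim P_{1:t}}\,|P(1\mid h)-Q(1\mid h)|.\tag{2}$$

**Bounded logits** (Mausberg, 2026, Theorem 1). For each fixed $d$, a polynomial learner learns $\mathcal C_{T,d}(T)$ for all $T\ge32$.

## 3 Learning rank one through level sets

At rank one, the sign of the next-bit bias is a parity and the level sets of its magnitude are halfspaces. Neither description requires estimating a large logit.

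*Proof of Theorem 1.* Fix $t<T$. For $h\in\{0,1\}^t$, let $\beta(h)=2P(1\mid h)-1=\tanh\ell_P(h)$. By (1), $\ell_P(h)$ is a constant times $\prod_{s\le t}A_{s,h_s}$, with scalar factors. Wherever it is nonzero, its sign is $(-1)^{\chi(h)}$ for an affine function $\chi$ over $\mathbb F_2$.

For $\tau>0$, the set $\{|\beta|\ge\tau\}$ is a halfspace of the cube, possibly empty. To see this, replace zero factors by positive numbers small enough to leave the set unchanged, and take logarithms of absolute values.

Let $\alpha$ be the largest power of two at most $\varepsilon/(5T)$, and let $J=1/\alpha$. Draw
$$n_0=\left\lceil\alpha^{-2}\bigl(T^2+\log(2T(J+1)/\delta)\bigr)\right\rceil$$
independent length-$t$ prefixes from $P$. Query each one $\lceil2\alpha^{-2}\log(4Tn_0/\delta)\rceil$ times to obtain an empirical bias $\hat\beta$. By Hoeffding's inequality, all estimates at all positions have error at most $\alpha$, except with probability $\delta/2$.

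Compute the following objects.

- For each $1\le j\le J$, use linear programming to find a halfspace $\mathcal A_j$. It must contain the samples with $|\hat\beta|\ge(j+1)\alpha$ and exclude those with $|\hat\beta|<(j-1)\alpha$.
- Use Gaussian elimination to find an affine $\hat\chi$ such that $(-1)^{\hat\chi}$ is the sign of $\hat\beta$ on the samples with $|\hat\beta|>\alpha$.

When the estimates are accurate, $\{|\beta|\ge j\alpha\}$ and $\chi$ are solutions. The linear programs separate finite sets of Boolean points, so they have solutions of polynomial bit length. If any system is infeasible, return the fair-bit generator.

Say that a halfspace *errs at $h$ for level $j$* if it excludes $h$ although $|\beta(h)|\ge(j+2)\alpha$, or includes $h$ although $|\beta(h)|<(j-2)\alpha$. A parity errs if it gives the wrong sign although $|\beta(h)|>2\alpha$. With accurate estimates, no computed object errs on the sample.

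There are at most $2^{t^2+1}\le2^{T^2}$ halfspaces of the cube, and no more affine parities than that. An object with error probability above $\alpha^2$ makes no sample error with probability at most $e^{-\alpha^2n_0}$. By a union bound, outside a further event of probability $\delta/2$, every computed object at every position has error probability at most $\alpha^2$.

The student uses the dyadic bias
$$\tilde\beta(h)=(-1)^{\hat\chi(h)}\,\alpha\,\#\{j:h\in\mathcal A_j\}.$$
If no object errs at $h$, then $\bigl||\tilde\beta(h)|-|\beta(h)|\bigr|\le3\alpha$ and $|\tilde\beta(h)|\le|\beta(h)|+2\alpha$. The sign is correct unless $|\beta(h)|\le2\alpha$. Hence $|\tilde\beta(h)-\beta(h)|\le6\alpha$. The other prefixes have mass at most $(J+1)\alpha^2\le2\alpha$, so $\mathbb E|\tilde\beta-\beta|\le10\alpha$. Now (2) bounds the TV error by $5T\alpha\le\varepsilon$. ∎

## 4 Hidden computation inside a public register

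Write
$$U(a)=\begin{pmatrix}1&a\\0&1\end{pmatrix},\qquad L(a)=\begin{pmatrix}1&0\\a&1\end{pmatrix},\qquad S(a)=\begin{pmatrix}a&0\\0&1\end{pmatrix}.$$
The matrix norm is the largest absolute row sum.

### 4.1 Tapes and their perturbations

A *tape* has an encoding $E:\{0,1\}^n\to\{0,1\}^M$ such that $E(x)$ begins with $x$. It also has a *memory*
$$m(h)=c_0+\sum_{t\le|h|}c_th_t$$
with integer coefficients, thresholds $\tau_t\in\mathbb Z+\frac12$ for $n\le t<M$, and a bound $H\ge1$. We require:

- **(T1)** All $|m(h)|$ and $|\tau_t|$ are at most $H$.
- **(T2)** If $h$ is a prefix of $E(x)$ of length $n\le t<M$, the next bit of $E(x)$ is $\mathbf 1\{m(h)>\tau_t\}$.
- **(T3)** For $|h|=M$, we have $m(h)=0$ exactly when $h=E(x)$ for some $x$.

Put $\tau_M=0$ and define the public rule $\pi(h)=\mathbf 1\{m(h)>\tau_{|h|}\}$.

Let $\rho=1/(64MH^2)$. Choose matrices $G_{t,b}$ with $\|G_{t,b}-I\|\le\rho$ and a temperature $\omega>0$. Define
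$$s(\emptyset)=(c_0,1)^\top,\qquad s(hb)=G_{t,b}\,U(c_tb)\,s(h)\quad(t=|hb|).$$
The associated teacher has length $M+1$. Its logit is zero for $|h|<n$, and is $\omega^{-1}(1,-\tau_{|h|})\,s(h)$ otherwise.

Let $W(h)$ be the product of the matrices
$$U(-m(h_{1:t}))\,G_{t,h_t}\,U(m(h_{1:t})),\qquad1\le t\le|h|,\tag{3}$$
with later factors on the left.

**Lemma 6 (Perturbations affect only the label).** This teacher lies in $\mathcal C_{M+1,2}(3H/\omega)$. Its logit at $E(x)$ is $W(E(x))_{12}/\omega$. At every other prefix $h$ of length at least $n$, it emits $\pi(h)$ except with probability at most $e^{-1/(2\omega)}$.

*Proof.* The rank bound follows from (1). Induction gives $s(h)=U(m(h))y$, where $y=W(h)(0,1)^\top$. For $|h|\ge n$ we therefore have
$$\omega\,\ell_P(h)=y_1+(m(h)-\tau_{|h|})\,y_2.\tag{4}$$
Each factor (3) is within $4H^2\rho$ of $I$. Thus $\|W(h)-I\|\le e^{1/16}-1<1/8$ for every $h$, whether or not it follows the tape. It follows that $|y_1|,|y_2-1|\le1/8$, and (4) has magnitude at most $3H$.

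At $h=E(x)$, the second term of (4) vanishes by (T3). At every other prefix, integrality and (T3) give $|m(h)-\tau_{|h|}|\ge1/2$. Then (4) has the sign of $m(h)-\tau_{|h|}$ and magnitude at least $7/16-1/8>1/4$. ∎

It remains to control $W(E(x))$. Each factor in (3) is conjugated by a memory value that depends on both the input and the position. We cancel this dependence by repeating part of the tape.

### 4.2 Exact affine operations

Let $v(x)=(v_1,\dots,v_K)$ be a list of symbols from a finite alphabet. A *pass* consists of $K$ blocks, at fixed positions of $E(x)$, which spell these symbols. A block is either a single bit or a one-hot word. Its *marked token* is that bit or the unique one.

We require the memory just after the marked token of block $i$ in pass $p$ to be
$$\lambda^{p-1}\sum_{j=1}^K\alpha_{ij}(v_j),\qquad0<\lambda\le\tfrac12,\quad|\alpha_{ij}|\le H,\tag{5}$$
where $\lambda$ and the functions $\alpha_{ij}$ do not depend on $p$ or $x$. Both tapes constructed later have this property.

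Different values of $v_i$ mark different pairs $(t,b)$. Give these pairs arbitrary admissible matrices, and give every other pair in the pass the identity. The pass then contributes one *move*
$$U(-m)\,G(v_i)\,U(m),\qquad\|G(\cdot)-I\|\le\rho,$$
where $m$ is the value (5). A matrix function of $v$ has *cost $r$* if every run of $r$ consecutive passes admits moves with exactly that product for all $v$. Identity moves are allowed, and costs add under multiplication.

**Lemma 7 (Translation and scaling).** If $|g|\le\rho$, then $U(g(v_i))$ has cost 1. If $|\mu-1|\le\rho/2$, then $S(\mu(v_i))$ has cost 2.

*Proof.* The first claim holds because the matrices $U(\cdot)$ commute. For the second, put
$$\mu_2=\frac{\mu-\lambda}{1-\lambda},\qquad\mu_1=\frac\mu{\mu_2}.$$
Both are functions of $v_i$ within $\rho$ of one. Apply $S(\mu_1)$ and then $S(\mu_2)$ at block $i$ of consecutive passes. The memories are $m$ and $\lambda m$, so the product is
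$$\begin{pmatrix}\mu_2&(\mu_2-1)\lambda m\\0&1\end{pmatrix}\begin{pmatrix}\mu_1&(\mu_1-1)m\\0&1\end{pmatrix}=\begin{pmatrix}\mu&(\mu-\lambda-(1-\lambda)\mu_2)\,m\\0&1\end{pmatrix}=S(\mu).\qquad∎$$

Put $\sigma=\rho/(4K)$ and $\kappa=\sigma^{K+1}$.

**Lemma 8 (Adding a product).** Let $g(v)$ be a product of functions of single symbols, with $\sup|g|\le\kappa$. Then $U(g)$ has cost $10K^2$, using only matrices with bottom row $(0,1)$.

*Proof.* Write $g=\kappa\prod_ig_i(v_i)$ with $|g_i|\le1$. For $0\le j\le K$, put $\nu_j=\prod_i(1+j\sigma g_i(v_i))$. This is a polynomial in $j$ whose coefficient of $j^K$ is $\sigma^K\prod_ig_i$. Taking its $K$th finite difference gives
$$g=\sum_{j=0}^Ka_j\nu_j,\qquad a_j=\frac{(-1)^{K-j}\sigma}{j!\,(K-j)!}.$$
Each factor of $\nu_j$, and its reciprocal, is within $\rho/2$ of one. By Lemma 7,
$$U(a_j\nu_j)=S(\nu_j)\,U(a_j)\,S(\nu_j^{-1})$$
has cost $4K+1$. The total is $(K+1)(4K+1)\le10K^2$. ∎

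### 4.3 An exact lower-triangular operation

The preceding lemmas suffice for Theorem 4(a). For general formulas we also need $L$. Put $\theta_0=\kappa/(4H^2)$.

**Lemma 9 (Removing the memory from $L$).** If $|g|\le\theta_0^2$, then $L(g(v_i))$ has cost $56K^4$.

*Proof.* We first show that $L(\theta)$ has cost $26K^4$ for $\theta=\pm\theta_0$. In a run of that many passes, reserve pass number $10K^4+2K+1$ for the move with $G=L(\theta)$ at its first block. Let $m$ be the memory there, and put $u=\theta m$. By (5), $u=\sum_ju_j$, where $u_j$ depends only on $v_j$ and $|u_j|\le\theta_0H\le1/(2K)$. The move is
$$V=U(-m)L(\theta)U(m)=\begin{pmatrix}1-u&-u^2/\theta\\\theta&1+u\end{pmatrix}.$$

Let $\phi(u)=(1-u)e^u-1$. Direct multiplication gives
$$e^{-u}S(e^u)\,V\,S(e^u)=\begin{pmatrix}(1-u)e^u&-u^2/\theta\\\theta&(1+u)e^{-u}\end{pmatrix}=U\!\Bigl(\frac{\phi(u)}\theta\Bigr)L(\theta)\,U\!\Bigl(\frac{\phi(-u)}\theta\Bigr).$$
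Therefore
$$L(\theta)=U\!\Bigl(-\frac{\phi(u)}\theta\Bigr)\cdot e^{-u}I\cdot S(e^u)\cdot V\cdot S(e^u)\cdot U\!\Bigl(-\frac{\phi(-u)}\theta\Bigr).\tag{6}$$

We have $|e^{\pm u_j}-1|\le2\theta_0H\le\rho/2$. Hence $S(e^u)$ has cost $2K$. The scalar matrix $e^{-u}I$ has cost $K$, because scalars are unaffected by conjugation.

For the outer factors, write $u_{<j}=\sum_{i<j}u_i$. The identity
$$\phi(a+b)=\phi(a)+\phi(b)e^a-a(e^b-1)e^a$$
gives by induction
$$\phi(u)=\sum_j\phi(u_j)\,e^{u_{<j}}-\sum_{i<j}u_i\,(e^{u_j}-1)\,e^{u_{<j}}.$$
There are at most $K^2$ terms, and each is a product of functions of single symbols. For $|a|\le1/2$ we have $|\phi(a)|\le a^2$, $|e^a-1|\le2|a|$, and $e^a\le2$. After division by $\theta$, every term thus has magnitude at most $4\theta_0H^2=\kappa$. The same holds for $\phi(-u)$.

By Lemma 8, each outer factor of (6) has cost $10K^4$. The factors to the right of $V$ fit before the reserved pass, and the total is $20K^4+5K+1\le26K^4$.

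Finally, let $\mu=1+g(v_i)/\theta_0$. Both $\mu$ and $\mu^{-1}$ are within $2\theta_0\le\rho/2$ of one, and
$$L(g(v_i))=S(\mu^{-1})\,L(\theta_0)\,S(\mu)\,L(-\theta_0).$$
This has cost $52K^4+4\le56K^4$. ∎

The costs in Lemmas 7–9 depend only on $K$. We can therefore fix the number of passes first, and determine $\rho$, $\kappa$, and $\theta_0$ afterward.

## 5 Formula evaluation at rank two

### 5.1 The copying tape

Let $E(x)=x^R$ and $M=nR$. Counting unread tokens as zero, define
$$m(h)=\sum_{t=n+1}^M2^{M-t}(h_{t-n}-h_t),\qquad\tau_t=2^{M-t-1}-\tfrac12,\qquad H=2^M.$$
Property (T1) is immediate. On a complete word, the first nonzero summand exceeds all later ones together in magnitude. This proves (T3).

On a prefix of $x^R$ of length $t\ge n$, the memory is
$$\sum_{s=1}^{\min\{n,\,M-t\}}2^{M-t-s}\,x_{t+s},$$
with indices of $x$ read cyclically. It exceeds $\tau_t$ exactly when $x_{t+1}=1$, which proves (T2). The same expression shows that copies $2,\dots,R-1$ are passes satisfying (5), with $v=x$, $K=n$, and $\lambda=2^{-n}$.

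### 5.2 Commutators and the final logit

*Proof of Theorem 2.* Let $N_+=U(1)-I$ and $N_-=L(1)-I$, and let $\xi$ be an indeterminate. A *letter* is a matrix $U(\pm\xi g)$ or $L(\pm\xi g)$, where $g$ is a variable or a constant of magnitude at most $C$. A *word* is a product of letters. Its inverse is a word of the same length.

We claim that, for every formula $f$ of depth at most $D$ with constants bounded by $C$, there are words of length at most $20^D$ with
$$W_f^\pm=I+\xi^kf\,N_\pm+O(\xi^{k+1}),\qquad k=3^D.\tag{7}$$
One letter suffices when $D=0$.

For the induction, write $[A,B]=ABA^{-1}B^{-1}$, which equals $I+(AB-BA)A^{-1}B^{-1}$. If $A=I+\xi^iX+O(\xi^{i+1})$ and $B=I+\xi^jY+O(\xi^{j+1})$ with $i,j\ge1$, it follows that
$$[A,B]=I+\xi^{i+j}(XY-YX)+O(\xi^{i+j+1}).$$
For $Z=N_\pm N_\mp-N_\mp N_\pm$, one checks that $ZN_\pm-N_\pm Z=2N_\pm$. So if $f$ and $g$ have depth at most $D$, then
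$$\bigl[[W_f^\pm,W_g^\mp],\,W_{1/2}^\pm\bigr]=I+\xi^{3k}fg\,N_\pm+O(\xi^{3k+1}).$$
This word has length at most $10\cdot20^D$. For $f+g$, multiply the words for $f\cdot1$ and $g\cdot1$. Treat a leaf $f$ as $f\cdot1$. This proves (7) at depth $D+1$.

Now use the copying tape with $R=60n^420^D$. Put
$$\Gamma=20^DC,\qquad\xi=\frac{\eta\,\theta_0^2}{2\Gamma^{k+1}},\qquad\omega=\xi^k.$$
Every letter has a parameter of magnitude at most $\theta_0^2$, so it has cost $56n^4$. The $R-2$ passes therefore suffice to arrange $W(E(x))=W_f^+(x)$ for every $x$.

The coefficient of $\xi^j$ in this word has norm at most $\Gamma^j$. Hence the remainder in (7) has norm at most $2(\Gamma\xi)^{k+1}\le\eta\omega$. Also $e^{-1/(2\omega)}\le2\omega\le\eta$. Lemma 6 now gives the three stated properties.

For the magnitude, $\log(1/\theta_0)=O(nT)$, $kn\le T$, and $k^2(D+1)\le T$. Thus $\log(3H/\omega)=O(T^2+T\log(C/\eta))$. ∎

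### 5.3 Border logit rank

*Proof of Corollary 3.* Suppose that statement 3 holds. Apply Theorem 2 to the formula $B\cdot f_n$ with $\eta=1/B$. The number of copies is polynomial in $n$ and independent of $B$. As $B\to\infty$, the teachers converge to $\mathcal D_{F_n,R}$, so the border rank is at most two.

For the reverse inequality, take inputs $x$ and $x'$ beginning with $10$ and $11$. Every teacher sufficiently near $\mathcal D_{F_n,R}$ has $\ell(x),\ell(x')>0$ and $\ell(x1)<0<\ell(x'1)$. These entries form a nonsingular minor at cut $n$. This proves statement 2, which implies statement 1.

Suppose that statement 1 holds with rank bound $d$. Choose a teacher of rank at most $d$ so near $\mathcal D_{F_n,R}$ that $(2F_n(x)-1)\ell(x^R)>0$ for all $x$. By (1), $\ell(x^R)$ is a product of $nR$ matrices of order $d$ between two fixed vectors. Each matrix entry is affine in one input bit. Balanced multiplication gives a formula of depth $O(\log(nR)\log(2d))=O(\log n)$. ∎

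## 6 A computational obstruction at rank two

### 6.1 The sampler test

Say that a length-$T$ teacher *carries* a Boolean function $F$ on a tape, with error $\eta$, if the following hold. Its first $n$ tokens and its tokens after position $M+1$ are fair. After $E(x)$ it emits $F(x)$, and after any other prefix $h$ of length in $[n,M]$ it emits $\pi(h)$, in each case with probability at least $1-\eta$.

The next lemma restates the argument of Mausberg (2026, Theorem 10) for tapes.

**Lemma 10 (From a student to a distinguisher).** Suppose that each function in a family is carried with error $\eta$ by a teacher on one common tape. Suppose that a polynomial learner learns these teachers with at most $q$ queries. Then a membership-query algorithm, given the tape and running in time polynomial in $T$ and $\log H$, distinguishes every function in the family from a uniformly random function with advantage at least
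$$\tfrac1{16}-(T+q)\eta-q2^{-n}.$$

*Proof.* Given an oracle $\Phi$, run the learner. Answer $E(x)$ with $\Phi(x)$, recognizing these prefixes by (T3). Answer other prefixes with $\pi$ or with a fair bit, according to their position. Let $\mathcal S$ be the set of $x$ for which $E(x)$ was submitted.

Draw one word from the student. Let $X$ be its first $n$ bits and $Y$ its bit at position $M+1$. Accept if $X\notin\mathcal S$ and $Y=\Phi(X)$. Reject if an output is malformed or a resource bound is exceeded.

For random $\Phi$, the value at an input outside $\mathcal S$ is an independent fair bit. The acceptance probability is then at most $1/2$.

For $\Phi=F$, first suppose that training uses the actual teacher. Fix a successful transcript, and with it $\mathcal S$. The acceptance event has teacher mass at least $1-T\eta-q2^{-n}$, and its student mass is smaller by at most $1/4$. The overall acceptance probability is thus at least $9/16-T\eta-q2^{-n}$. Coupling the replies until their first disagreement shows that simulated training changes this by at most $q\eta$. ∎

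*Proof of Theorem 4(b).* The assumption gives keyed functions $F:\{0,1\}^n\to\{0,1\}$ that uniform polynomial-time membership-query algorithms distinguish from random with only negligible advantage. Each has a bounded-fan-in circuit of depth $O(\log n)$, with a bound independent of the key.

Write the circuit with AND and NOT gates, and replace them by $gh$ and $1-g$. Then $n(2F-1)$ has an arithmetic formula of depth $O(\log n)$. Theorem 2, with $C=n\ge2$ and $\eta=2^{-n}$, gives teachers that carry these functions with error $2^{-n}$ on a common copying tape. Their length $T_0$ is polynomial in $n$, and their logits are at most $2^{O(T_0^2)}$ in magnitude.

Pad to length $T=T_0^{\lceil3/\gamma\rceil}$. For large $n$, the teachers lie in $\mathcal C_{T,2}(2^{T^\gamma})$. A polynomial learner would give advantage $1/16-o(1)$ by Lemma 10. ∎

### 6.2 A function with constantly many lookups

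On the copying tape, $H$ is exponential in the length. To obtain polynomial logits, we use a constant number of blocks over a large alphabet.

Fix a constant $k$ and a local generator $\Psi$ with seed length $N$. Number bits from zero. Let $\Psi_j(z)$ be the $j$th block of $N$ output bits. Read an input $x$ of $n=k\log_2N$ bits as digits $\bar x_1,\dots,\bar x_k\in\{0,\dots,N-1\}$, and define
$$F_z(x)=\text{bit }0\text{ of }\Psi_{\bar x_1}\bigl(\Psi_{\bar x_2}(\cdots\Psi_{\bar x_k}(z)\cdots)\bigr).$$
The truth table is produced by a tree of $1+N+\dots+N^{k-1}$ applications of $\Psi$. Replace their outputs by uniform strings one at a time, starting from the application to $z$. There are polynomially many replacements, so the whole table is pseudorandom against polynomial-size circuits.

Output bit $\nu$ of $\Psi$ applies a predicate to input positions $\mathrm{in}_1(\nu),\dots,\mathrm{in}_c(\nu)$. Trace the dependencies of $F_z(x)$ through a $c$-ary tree with levels $1,\dots,k$. It has $K=1+c+\dots+c^{k-1}$ nodes, which we number with parents first. Each node $j$ carries an output index $v_j\in\{0,\dots,N^2-1\}$:
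$$v_1=N\bar x_1,\qquad v_j=N\bar x_l+\mathrm{in}_e(v_{j'}),\tag{8}$$
where $j$ lies on level $l$ and is the $e$th child of $j'$. These indices do not depend on $z$.

Give an internal node the *type* consisting of the predicate of output $v_j$. Give a leaf the constant predicate with value $\Psi(z)_{v_j}$. For fixed $z$, each type is a function of one symbol, and the list of types determines $F_z(x)$. Summing over the possible lists writes $2F_z(x)-1$ as a sum of at most $Z=2^{2^cK}$ terms. Each term is a signed product of indicator functions of single symbols. Both $K$ and $Z$ are independent of $N$.

### 6.3 A lookup tape with polynomial memory

Let $A=N^2$, $B=8A^2$, and $J=K(10K^2Z+2)$. Extend the symbols periodically by $v_j=v_{j-K}$. The word $E(x)$ consists of $x$ followed by $J$ one-hot blocks spelling $v_1,\dots,v_J$. Block $j$ lists its tokens in the order $h_{j,A-1},\dots,h_{j,0}$.

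For an arbitrary word, define the weight of block $j$ by
$$w_j=\sum_\nu(A+\nu)\,h_{j,\nu}.$$
Its required weight is
$$r_j=\begin{cases}A+N\bar x_1,&j=1,\\ A+N\bar x_l+\sum_\nu\mathrm{in}_e(\nu)\,h_{j',\nu},&1<j\le K,\\ w_{j-K},&j>K,\end{cases}$$
with $l,e,j'$ as in (8). These are integer affine functions of the tokens, and their values lie in $[0,2A^2]$. Counting unread tokens as zero, put
$$m(h)=\sum_{j=1}^JB^{J-j}(r_j-w_j).$$
The threshold before token $h_{j,\nu}$ is $B^{J-j}(A+\nu)-\frac12$.

**Lemma 11 (The lookup tape).** This is a tape with $H=B^J$. It contains $10K^2Z$ passes satisfying (5).

*Proof.* For every word, the terms after index $j$ have total magnitude at most $2A^2B^{J-j}/(B-1)<B^{J-j}/2$. The case $j=0$ bounds the memory, and (T1) follows.

Consider a prefix of $E(x)$ whose next token is $h_{j,\nu}$. The terms before $j$ vanish, $r_j=A+v_j$, and the later terms are nonnegative. Before the one of block $j$ is written, the memory exceeds the threshold exactly when $v_j\ge\nu$. Since $\nu$ decreases, this first occurs at $\nu=v_j$. Afterward term $j$ vanishes, and the memory is below all remaining thresholds of the block. This proves (T2).

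The memory vanishes on $E(x)$. For any other complete word beginning with $x$, let $j$ be its first incorrect block. Then $r_j=A+v_j\in[A,2A)$. A block with no ones has weight zero, and a block with several ones has weight above $2A$. A single one in the wrong position also has the wrong weight. Hence $|r_j-w_j|\ge1$, and the later terms cannot cancel term $j$. This proves (T3).

For $K<j\le J-K$, the memory just after the one in block $j$ of $E(x)$ is
$$\sum_{s=1}^KB^{J-j-s}(A+v_{j+s}).$$
This has the form (5) with $\lambda=B^{-K}$. ∎

### 6.4 The classification

*Proof of Theorem 4(a).* Take $k=3a+1$. Apply Lemma 8 to $\kappa$ times each of the at most $Z$ products from Section 6.2. On the lookup tape this gives
$$W(E(x))=U\bigl(\kappa\,(2F_z(x)-1)\bigr).$$
Set $\omega=\kappa/N$. By Lemma 6, the label logit is $N(2F_z(x)-1)$, and the teacher carries $F_z$ with error $e^{-2N}$. Every update matrix has bottom row $(0,1)$, so the state is one real number with affine updates.

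The tape has length $O(N^2)$. Since $J$ and $K$ are constants, both $H$ and $1/\kappa$ are polynomial in $N$. Thus $3H/\omega\le N^b$ for a constant $b$ depending only on $a$ and $c$.

Given a large $T$, let $N$ be the largest power of two with $N^3\le T$, and pad the teacher to length $T$. It lies in $\mathcal C_{T,2}(T^b)$. The learner makes $q\le(8N^3)^a$ queries, while $2^n=N^{3a+1}$. If it learns this class, Lemma 10 gives advantage $1/16-o(1)$.

Hardwire $T$, the tape, and a best choice of coins. The result is a circuit of size polynomial in $N$ that distinguishes the truth table of $F_z$, for uniform $z$, from a uniform table. Success for infinitely many $T$ would contradict Section 6.2. ∎

*Proof of Corollary 5.* Theorem 1 covers $d=1$. If $\Lambda$ is polynomially bounded, pad the teacher to a polynomial length at least $\max\{32,T,\Lambda(T)\}$. Apply Mausberg's theorem and discard the student's padding.

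Otherwise $d\ge2$ and, for every $b$, we have $\Lambda(T)\ge T^b$ for infinitely many $T$. A polynomial learner makes at most $T^a$ queries for some $a$ and all large $T$. It would learn $\mathcal C_{T,2}(T^b)$ infinitely often for every $b$, contrary to Theorem 4(a). ∎

## 7 Consequences and open questions

If local generators exist, the magnitude hypothesis in fixed-rank distillation is necessary from rank two onward, and it cannot be relaxed to any superpolynomial bound. The obstruction is already present for a scalar register whose updates are switched by the tokens. Corollary 3 adds an unconditional statement about representation. For copy-and-label distributions with unrestricted logits, any constant number of further dimensions can be replaced by polynomially many more copies.

The exponent $b$ in Theorem 4(a) grows very quickly with $a$. We do not know whether rank two requires time $\Lambda^{\Omega(1)}$. We also do not know whether the classification follows from pseudorandom functions in $\mathsf{NC}^1$ alone. Under that assumption we prove only the larger magnitude bound in part (b).

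All statements concern binary tokens and cutwise rank, so the updates may depend on the position. We make no claim about constant-dimensional teachers with time-invariant updates. The proofs have not been machine-checked.
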